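\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{One empirical likelihood contour identifies two multivariate samples in general position, up to translation and exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Tsao (2013) enlarged the contours of the two-sample empirical likelihood while keeping their shape. We ask what this shape records about the data. We consider data sets in dimension at least two whose within-sample differences span the space and are pairwise non-parallel, and whose larger sample has at least three points. Among these, any open piece of one contour, known exactly, determines its level, the sample sizes and all observations, up to a common translation and a sign-reversing exchange of the samples. The same holds for the first order extended empirical likelihood. When the sizes and the level are known, finitely many exact confidence limits in generic directions suffice.
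\end{abstract}

\end{frontmatter}

\section{Introduction}

An attraction of empirical likelihood (Owen, 1990, 2001) is that the data choose the shape of the confidence region. Hall (1990) described this shape by asymptotic expansions. For the difference $\theta$ of two means, Jing (1995) and Liu et al. (2008) established the Bartlett correction of the original empirical likelihood (OEL), which moves the boundary of the region to another contour. Wu and Tsao (2013), building on Tsao and Wu (2013), instead magnified each contour about the point estimate. Their extended empirical likelihood (EEL) is designed to preserve the shape of every contour. This leads us to ask how much information one such shape holds. The ellipsoid of the normal approximation gives away only a centre and one matrix. Does an empirical likelihood contour likewise compress the data? In particular, does a contour for the difference allow the two samples to be told apart?

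In this paper, we show that a multivariate contour loses only what it must. Suppose that the within-sample differences span $\R^d$, $d\geq2$, that no two of them are parallel, and that one sample has at least three points. Among such data sets, an arbitrarily small piece of one OEL or first order EEL contour, known exactly, determines the level, the sample sizes and the observations. The only ambiguities, apart from order, are a common translation and the exchange $(X,Y)\mapsto(-Y,-X)$, and neither of these changes the likelihood. Owen's one-sample region is a special case. It also follows, for such data, that contours at different levels never have the same shape.

The closest results known to us concern data depth. An empirical distribution is determined by its halfspace depth (Struyf and Rousseeuw, 1999) and by its zonoid regions (Koshevoy and Mosler, 1997); see also Kong and Zuo (2010) for smooth depth contours. Those results use the whole family of contours of one distribution. Here a piece of a single contour of unknown level recovers two samples of unknown sizes. We are not aware of an earlier result of this kind for empirical likelihood.

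\section{Two-sample empirical likelihood and its contours}

A data set is a pair of samples $\D=(X_1,\dots,X_m;Y_1,\dots,Y_n)$ in $\R^d$ with $m,n\geq1$. Put $N=m+n$ and $\hat\theta=\bar Y-\bar X$. It is convenient to write $A_i=-X_i$ and $B_j=Y_j$, so that the samples play symmetric roles. For probability vectors $p$ and $q$, let $\theta(p,q)=\sum p_iA_i+\sum q_jB_j$. The OEL log-likelihood ratio is
\[
l(\theta)=-2\max_{\theta(p,q)=\theta}\Big\{\sum_{i=1}^m\log(mp_i)+\sum_{j=1}^n\log(nq_j)\Big\},
\]
with $l(\theta)=+\infty$ if no positive weights are feasible. For $c>0$, the region of level $c$ is
\begin{equation}
\C(\D,c)=\{\theta:l(\theta)\leq c\}
=\Big\{\theta(p,q):\prod_i mp_i\prod_j nq_j\geq e^{-c/2}\Big\}. \label{region}
\end{equation}
Its boundary is the \emph{contour} of level $c$, and a \emph{piece} of the contour is a non-empty relatively open subset of it. A Bartlett corrected region has the form (\ref{region}), with $c$ possibly depending on the data. When $m=1$ and $X_1=0$, (\ref{region}) is Owen's region for the mean of the $Y_j$.

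The \emph{within-sample differences} are the vectors $X_i-X_{i'}$, $i<i'$, and $Y_j-Y_{j'}$, $j<j'$. We use two conditions.
\medskip

\noindent{\em C1.} $d\geq2$, $\max(m,n)\geq3$, and the within-sample differences span $\R^d$.

\noindent{\em C2.} Any two within-sample differences are linearly independent.
\medskip

\noindent Both hold with probability one for independent observations with densities, provided that $d\geq2$, $\max(m,n)\geq3$ and $N\geq d+2$.

Three operations leave $l$ unchanged: reordering a sample, adding one vector to all $N$ observations, and replacing $(X;Y)$ by $(-Y;-X)$, which exchanges $A$ and $B$. We write $\D\sim\D'$, and call the data sets \emph{equivalent}, if these operations carry one to the other.

The optimal weights are $p_i=1/L_i$ and $q_j=1/M_j$, where the multipliers $\alpha,\beta\in\R$ and $\lambda\in\R^d$ satisfy
\begin{gather}
L_i=\alpha-\lambda^TA_i,\qquad M_j=\beta-\lambda^TB_j,\qquad
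\sum_i\frac1{L_i}=\sum_j\frac1{M_j}=1, \label{mult}\\
\theta=\sum_i\frac{A_i}{L_i}+\sum_j\frac{B_j}{M_j}. \label{theta}
\end{gather}
On the contour of level $c$ we have in addition
\begin{equation}
\prod_iL_i\prod_jM_j=m^mn^ne^{c/2}. \label{prod}
\end{equation}
We refer to the $L_i$ and $M_j$ as the \emph{factors}. Lemma 1 collects the real geometry that we need.
\medskip

\noindent\textbf{Lemma 1.} \emph{Under (C1), the following hold for every $c>0$. (i) On the open set where it is finite, $l$ is real analytic with positive definite Hessian, and $\nabla l=2\lambda$. (ii) $\C(\D,c)$ is a convex body whose support function is real analytic on $\R^d\setminus\{0\}$. (iii) If the contours of two data sets satisfying (C1) share a piece, then the two regions are equal.}
\medskip

Wu and Tsao (2013) remarked that two-sample contours may fail to be convex. Lemma 1 shows that this does not happen; the reason is the same as for one sample (Hall and La Scala, 1990).

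\section{Recovering the samples from one contour}

The main case is $d=2$, where the contour is a closed curve. The data are found by continuing this curve into the complex domain.

The coordinates of $\theta$ and $\lambda$, together with $\alpha$ and $\beta$, are real analytic and semialgebraic functions on the connected contour. They therefore generate a field of transcendence degree one over $\mathbb C$. Every finitely generated field of this kind is the field of meromorphic functions on a compact connected Riemann surface (Forster, 1981, Section 8). Let $R$ be any compact connected Riemann surface whose function field contains ours. Then (\ref{mult})--(\ref{prod}) hold on $R$. Between meromorphic functions, $g\simeq h$ means that $g/h\to1$ at the point considered.
\medskip

\noindent\textbf{Lemma 2.} \emph{Let $d=2$ and $c>0$, assume (C1) and (C2), and let $z\in R$.}

\emph{(i) If $z$ is not a pole of $\lambda$, then $\lambda(z)\neq0$, $\theta(z)$ is finite, and all factors are finite and non-zero at $z$.}

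\emph{(ii) If $z$ is a pole of $\lambda$, then exactly two factors vanish at $z$. They belong to one sample, which we call active at $z$. After exchanging and reordering, let them be $L_1$ and $L_2$. Take any real linear coordinates in which $A_1-A_2=(2\rho,0)$, and write $\lambda=(s,1/t)$ in the dual coordinates. Then $s$ and $t$ vanish at $z$, to orders $f$ and $e$ with}
\begin{equation}
2f=(N-3)e. \label{orders}
\end{equation}
\emph{One factor of the other sample, say $M_1$, equals $1$ at $z$, and the remaining $N-3$ factors have poles of order $e$. With $\theta^0=(A_1+A_2)/2+B_1$,}
\begin{equation}
-L_1\simeq L_2\simeq\rho s,\qquad \theta_1\simeq-2/s,\qquad \theta_2-\theta^0_2\simeq-(N-3)t. \label{asym}
\end{equation}

Thus every asymptote of the complex curve joins two of the points $Y_j-X_i$ that share an index. The distance to the asymptote decays like $|\theta|^{-2/(N-3)}$, which reveals $N$. Lemma 2 does not say that all such lines occur, and we shall not need this. We will show that the expansion of the curve along one suitable asymptote already fixes every observation. The tool is Lemma 3, an instance of the classical Newton polygon argument. A \emph{unit} is a function holomorphic and non-zero at the origin of $\mathbb C^2$. The \emph{balance} of the monomial $s^it^j$ is $i-j$.
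\medskip

\noindent\textbf{Lemma 3.} \emph{Let $s(\zeta)$ and $t(\zeta)$ be holomorphic and vanish at $\zeta=0$ to finite orders $f,e\geq1$ satisfying (\ref{orders}). Let $\Phi=\sum_\nu u_\nu s^{i_\nu}t^{j_\nu}$ be a finite non-empty sum of distinct monomials multiplied by units. If $\Phi$ and its gradient vanish along $(s(\zeta),t(\zeta))$, then two of the balances differ by at least $N-1$.}
\medskip

When two data sets share a contour, the difference of their dual functions turns out to be such a sum, with balances that differ by at most $N-2$. The sum must then be empty. This gives our main result.
\medskip

\noindent\textbf{Theorem 1.} \emph{Let $\D$ and $\D'$ be data sets in $\R^d$, of any sizes, that both satisfy (C1) and (C2), and let $c,c'>0$. If the boundaries of $\C(\D,c)$ and $\C(\D',c')$ share a piece, then $c=c'$ and $\D\sim\D'$.}
\medskip

For $m=1$ and $X_1=0$, equivalence reduces to reordering. Hence, for a sample of size $n>d\geq2$ from a density, Owen's region almost surely determines the empirical distribution, and is a sufficient statistic. For two samples with known sizes $m\neq n$, the region together with $\bar X$ determines both empirical distributions under (C1) and (C2).

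We now turn to the EEL. It transports $l$ by the composite similarity mapping $\theta\mapsto\hat\theta+\gamma(N,l(\theta))(\theta-\hat\theta)$. Suppose that $\gamma(N,\cdot)$ is positive, continuous and non-decreasing. The mapping is then increasing along each ray from $\hat\theta$, so the EEL region of level $c$ is
\begin{equation}
\C^*(\D,c,\gamma)=\hat\theta+\gamma\{\C(\D,c)-\hat\theta\} \label{eel}
\end{equation}
with $\gamma=\gamma(N,c)$. The first order EEL has $\gamma=1+c/(2N)$. We take (\ref{eel}) as a definition for any $\gamma>0$. Let $\D^\gamma$ be the data set with observations $\bar X+\gamma(X_i-\bar X)$ and $\bar Y+\gamma(Y_j-\bar Y)$.
\medskip

\noindent\textbf{Theorem 2.} \emph{Let $\D$ and $\D'$ satisfy (C1) and (C2), and let $c,c',\gamma,\gamma'>0$.}

\emph{(i) If the boundaries of $\C^*(\D,c,\gamma)$ and $\C^*(\D',c',\gamma')$ share a piece, then $c=c'$ and $\D^\gamma\sim(\D')^{\gamma'}$.}

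\emph{(ii) Suppose further that both expansion factors come from one rule $\gamma=\Gamma(\D,c)$ that is unchanged by equivalence and by the dilations $\D\mapsto\D^\tau$, $\tau>0$. Then $\D\sim\D'$. This applies to the first order EEL.}

\emph{(iii) If an invertible affine map carries $\C^*(\D,c,\gamma)$ onto $\C^*(\D',c',\gamma')$, then $c=c'$ and the two data sets have the same unordered pair of sample sizes.}
\medskip

Part (ii) also covers the second order EEL whenever its Bartlett constant is estimated in a way that has the stated invariances. By part (iii), the shape alone determines the level. In particular, under (C1) and (C2), an EEL region with $\gamma\neq1$ never coincides with a Bartlett corrected region of the same data, whatever correction is used.

It is not necessary to see a continuum of boundary points. For fixed $c,\gamma>0$, let
\[
H(\D,u)=\max\{u^T\theta:\theta\in\C^*(\D,c,\gamma)\}.
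\]
By (\ref{region}), this is the upper confidence limit computed from the univariate samples $u^TX_i$ and $u^TY_j$ with the same $c$ and $\gamma$. Fix $d\geq2$ and sizes with $\max(m,n)\geq3$ and $N\geq d+2$. Let $\Omega$ be the set of data sets of these sizes that satisfy (C1) and (C2), translated so that $X_1=0$. It is an open subset of $\R^r$, where $r=d(N-1)$.
\medskip

\noindent\textbf{Theorem 3.} \emph{Fix $d,m,n,c$ and $\gamma$ as above, and consider the limits $H(\D,u_1),\dots,H(\D,u_K)$.}

\emph{(i) If $K=r+1$, then for every $\D\in\Omega$ and Lebesgue almost every $(u_1,\dots,u_K)$, any member of $\Omega$ with the same limits as $\D$ is equivalent to $\D$.}

\emph{(ii) If $K=2r+1$, then almost every $(u_1,\dots,u_K)$ has this property for all $\D\in\Omega$ at once.}

\emph{(iii) If $K<r$, then for any directions, almost every $\D\in\Omega$ shares its limits with infinitely many inequivalent members of $\Omega$.}
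\medskip

The number of limits in (i) is thus within one of the least possible. The passage from Theorem 2 to Theorem 3 is a dimension count of the kind used by Sontag (2002). All proofs are given in the Appendix.

\section{Examples}

We give one example in which the asymptotes can be seen directly, and one that shows the role of (C2).
\medskip

\noindent\textbf{Example 1:} $m=1$, $X_1=0$, and the $Y_j$ are $(0,0)$, $(1,0)$ and $(0,1)$. The weights are determined by $\theta$, and the contour is the oval of the cubic
\[
27\,\theta_1\theta_2(1-\theta_1-\theta_2)=e^{-c/2}.
\]
Its asymptotes are the three sides of the triangle, and they meet at the observations. Along the first axis $\theta_2\simeq-e^{-c/2}/(27\theta_1^2)$, in agreement with Lemma 2 for $N=4$.
\medskip

\noindent\textbf{Example 2:} $m=n$ and $X_i=-Y_i$ for all $i$. Here $\theta(p,q)=\sum(p_i+q_i)Y_i$, so concavity forces $p=q$ at the optimum. Hence $l$ is twice the one-sample log-likelihood ratio of $2Y_1,\dots,2Y_n$, and the two-sample contour of level $c$ is a one-sample contour of level $c/2$. For $Y_j$ in general position, the one-sample data satisfy (C1) and (C2), while the two-sample data violate (C2). So (C2) cannot simply be dropped from Theorem 1, even for one of the two data sets.
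\medskip

In summary, an empirical likelihood region for continuous multivariate data is an encoding of the data. For two bivariate samples of size 20, the sizes used for the contour plots of Wu and Tsao (2013), 79 exact confidence limits in generic directions determine all 40 observations up to equivalence. Such output should not be presumed to conceal individual records. We stress that our theorems concern exact values. They give no bound on the effect of rounding, and they do not classify the coincidences that can occur for tied data.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma 1.}
For $\lambda\in\R^d$, let $\Lambda(\lambda)$ be the maximum of the strictly concave function
\[
\lambda^T\theta(p,q)+\sum\log(mp_i)+\sum\log(nq_j).
\]
The maximizer is $p_i=1/L_i$, $q_j=1/M_j$, where $\alpha$ and $\beta$ are the unique solutions of (\ref{mult}) that make all factors positive. They are analytic in $\lambda$ by the implicit function theorem. The gradient of $\Lambda$ is the function $\theta(\lambda)$ in (\ref{theta}). Differentiating again gives
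\[
v^T\nabla^2\Lambda\,v=\sum_ip_i^2\{v^T(A_i-\tilde A)\}^2+\sum_jq_j^2\{v^T(B_j-\tilde B)\}^2,
\]
where $\tilde A$ and $\tilde B$ are the averages with weights proportional to $p_i^2$ and $q_j^2$. By (C1) this is positive for $v\neq0$. Every $\theta$ with $l(\theta)<\infty$ has Lagrange multipliers, since the constraints are affine. So $\lambda\mapsto\theta(\lambda)$ is an analytic diffeomorphism onto $\{l<\infty\}$. Moreover $l(\theta(\lambda))=2\{\lambda^T\theta(\lambda)-\Lambda(\lambda)\}$. Thus $\nabla l=2\lambda$ and $\nabla^2l=2(\nabla^2\Lambda)^{-1}$, proving (i).

By (\ref{region}), the region is a linear image of a compact convex set. It contains a neighbourhood of $\hat\theta$. Its support point in direction $u\neq0$ is $\theta(\tau u)$, where $\tau>0$ solves $l(\theta(\tau u))=c$. The left side has derivative $2\tau u^T\nabla^2\Lambda\,u>0$ in $\tau$. Hence $\tau$ is analytic in $u$, proving (ii).

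By (i), contours have positive curvature. Along a shared piece, the two regions therefore have the same outer normals, and these normals fill an open cone. The support functions agree on that cone. Since $\R^d\setminus\{0\}$ is connected, they agree everywhere. \hfill$\Box$
\medskip

\noindent\textbf{Proof of Lemma 2.}
(i) If $\alpha$ had a pole at $z$, then $\sum1/L_i$ would vanish there. So $\alpha$ is finite, and likewise $\beta$. All factors are then finite, and they are non-zero by (\ref{prod}). Hence $\theta(z)$ is finite. If $\lambda(z)=0$, then (\ref{mult}) gives $L_i(z)=m$ and $M_j(z)=n$, contradicting (\ref{prod}) because $c>0$.

(ii) The within-sample differences span the plane, so some $L_i-L_{i'}$ or $M_j-M_{j'}$ has a pole. Thus some factor has a pole, and by (\ref{prod}) another has a zero. Let it be $L_1$. Since $\sum1/L_i=1$, a second factor of that sample, say $L_2$, also has a zero. Therefore $L_2-L_1=2\rho s$ vanishes at $z$. It does not vanish identically, because the normal to the contour takes all directions. The pole of $\lambda$ must lie in its second coordinate, so $t$ vanishes at $z$.

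By (C2), every other within-sample difference has a non-zero second coordinate. The corresponding difference of factors thus has a pole of order exactly $e$. It follows that each $L_i$, $i\geq3$, has a pole of order $e$, and that at most one $M_j$ is finite. As $\sum1/M_j=1$, exactly one is finite, say $M_1$, and $M_1(z)=1$. The other $M_j$ have poles of order $e$.

Now $1/L_1+1/L_2\to1$, so $L_1/L_2\to-1$ and $-L_1\simeq L_2\simeq\rho s$. Taking orders in (\ref{prod}) gives (\ref{orders}). Write
\begin{equation}
A_i-\tfrac12(A_1+A_2)=(x_i,y_i)\quad(i\geq3),\qquad B_j-B_1=(\tilde x_j,\tilde y_j)\quad(j\geq2). \label{coord}
\end{equation}
The $y_i$ and $\tilde y_j$ are non-zero, and $L_i\simeq-y_i/t$, $M_j\simeq-\tilde y_j/t$. By (\ref{mult}) and (\ref{theta}),
\[
\theta=\theta^0+\Big(\frac1{L_1}-\frac1{L_2}\Big)(\rho,0)+\sum_{i\geq3}\frac{(x_i,y_i)}{L_i}+\sum_{j\geq2}\frac{(\tilde x_j,\tilde y_j)}{M_j}.
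\]
This yields (\ref{asym}), where $N-3\geq1$ by (C1). \hfill$\Box$
\medskip

\noindent\textbf{Proof of Lemma 3.}
Consider the terms whose order $fi_\nu+ej_\nu$ in $\zeta$ is least, and let $c_\nu\neq0$ be their leading coefficients. Both $\Phi$ and $(s\partial_s-t\partial_t)\Phi$ vanish along the curve. Applying $s\partial_s-t\partial_t$ to a unit gives a function that vanishes at the origin. Comparing coefficients of least order, we obtain
\[
\sum c_\nu=0,\qquad\sum(i_\nu-j_\nu)c_\nu=0.
\]
For two of these terms, (\ref{orders}) gives $j_\nu-j_\mu=-(N-3)(i_\nu-i_\mu)/2$. Hence $i_\nu\neq i_\mu$, and their balances differ by $(N-1)(i_\nu-i_\mu)/2\neq0$. The two displayed equations therefore cannot hold with only one or two terms. Among three distinct integers $i_\nu$, two differ by at least $2$. \hfill$\Box$
\medskip

\noindent\textbf{Proof of Theorem 1.}
By Lemma 1, the two regions are equal. In Steps 1--5 we take $d=2$. Primes refer to $\D'$, and $R$ is the Riemann surface of the field generated by $\theta$ and the multipliers of both data sets along the common contour.
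\smallskip

\emph{Step 1: $N=N'$ and $\lambda=\lambda'$.}
Both $\lambda$ and $\lambda'$ are normal to the contour, so $\lambda'=\kappa\lambda$ with $\kappa$ meromorphic on $R$. By Lemma 2, the poles of $\lambda$, of $\theta$ and of $\lambda'$ are the same points. There is at least one, since $\theta$ is not constant. Away from them, Lemma 2(i) shows that $\kappa$ is finite and non-zero.

At a pole $z$, the first axis in Lemma 2(ii) is the direction in which $\theta$ tends to infinity. The same coordinates thus serve for both data sets. By (\ref{asym}), $f$ is the order of the pole of $\theta_1$, and $e$ is the order of the zero of $\theta_2-\theta_2(z)$. So $f=f'$ and $e=e'$, and (\ref{orders}) gives $N=N'$. Also $s\theta_1\to-2$ and $s'\theta_1\to-2$, so $\kappa(z)=1$. Hence $\kappa$ is holomorphic on the compact surface $R$, and $\kappa\equiv1$.
\smallskip

\emph{Step 2: choice of a pole.}
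We claim that at some pole both active samples have at least three points. An active sample always has at least two. Let $E$ be the sum of the orders $e$ over all poles. Suppose that a sample has size two, and let $E_0$ be the part of $E$ coming from poles at which it is active. The product of its two factors has a zero of order $(N-3)e$ at each of these poles, a pole of order $e$ at each of the others, and no further zeros or poles. Zeros and poles are equal in number, so $E_0=E/(N-2)$.

By (C1), in this situation $N\geq5$ and each data set has at most one sample of size two. The poles to be avoided therefore account for at most $2E/3$, and the claim follows.

Fix such a pole $z$. Exchange and reorder the samples of each data set as in Lemma 2(ii), so that $m,m'\geq3$ are the active sizes. Use the notation (\ref{coord}) for both. Note that $\theta_2^0=(\theta_2^0)'=\theta_2(z)$.
\smallskip

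\emph{Step 3: the dual function near the pole.}
Put $k_1=\max(m,m')-2$ and $k_2=\max(n,n')-1$. For a vector $\xi$, write $F_\xi(a)=1+\sum_{k\geq1}\xi_ka^k$, and let $\dot F_\xi$ be its derivative in $a$. For small $\sigma\in\mathbb C$, $\xi\in\mathbb C^{k_1}$ and $\omega\in\mathbb C^{k_2}$, the equations
\begin{equation}
1+\frac{2v}{1-\sigma v^2}-\frac{\dot F_\xi(\sigma v)}{F_\xi(\sigma v)}=0,\qquad
1-\frac1b-\frac{\dot F_\omega(b)}{F_\omega(b)}=0 \label{ift}
\end{equation}
have unique holomorphic solutions $v(\sigma,\xi)$ near $-1/2$ and $b(\omega)$ near $1$, by the implicit function theorem. With these solutions, define
\begin{align*}
U(\sigma,\xi)&=\sigma v-\log(1-\sigma v^2)-\log F_\xi(\sigma v),\\
V(\omega)&=b-1-\log b-\log F_\omega(b).
\end{align*}
By (\ref{ift}), the right sides are stationary in $v$ and $b$. Consequently
\begin{equation}
\frac{\partial U}{\partial\sigma}(0,0)=-\frac14,\qquad
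\frac{\partial U}{\partial\xi_k}=-\frac{\sigma^kv^k}{F_\xi(\sigma v)},\qquad
\frac{\partial V}{\partial\omega_k}(0)=-1. \label{partials}
\end{equation}

The data enter through functions $g_k$, $\tilde g_k$ and $W$, holomorphic near $w=0$ and defined by
\begin{gather*}
\prod_{i\geq3}\Big(1-\frac a{y_i+wx_i}\Big)=1+\sum_{k=1}^{k_1}g_k(w)a^k,\\
\prod_{j\geq2}\Big(1-\frac a{\tilde y_j+w\tilde x_j}\Big)=1+\sum_{k=1}^{k_2}\tilde g_k(w)a^k,\\
W(w)=-\sum_{i\geq3}\log(1+wx_i/y_i)-\sum_{j\geq2}\log(1+w\tilde x_j/\tilde y_j).
\end{gather*}
Coefficients beyond the degree of a product are zero. Now regard $s$ and $t$ as independent small non-zero complex variables, and set
\[
\lambda=(s,1/t),\qquad\sigma=\rho^2s^2,\qquad\xi_k=t^kg_k(st),\qquad\omega_k=t^k\tilde g_k(st).
\]
Set also $\alpha=\lambda^T(A_1+A_2)/2+\sigma v$ and $\beta=\lambda^TB_1+b$. The resulting factors satisfy
\begin{align*}
\prod_iL_i&=-\sigma(1-\sigma v^2)\,F_\xi(\sigma v)\prod_{i\geq3}\frac{y_i+stx_i}{-t},\\
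\prod_jM_j&=b\,F_\omega(b)\prod_{j\geq2}\frac{\tilde y_j+st\tilde x_j}{-t}.
\end{align*}
Logarithmic differentiation in $\alpha$ and $\beta$ shows that (\ref{ift}) is exactly the pair of equations $\sum1/L_i=\sum1/M_j=1$. Hence the locally defined function $\Lambda=\alpha+\beta-\sum\log L_i-\sum\log M_j$ satisfies
\[
d\Lambda=\theta(s,t)^Td\lambda,
\]
where $\theta(s,t)$ is given by (\ref{theta}). Up to an additive constant,
\begin{equation}
\Lambda=\theta_1^0s+\frac{\theta_2^0}t-2\log s+(N-3)\log t+W(st)+U(\sigma,\xi)+V(\omega). \label{dual}
\end{equation}

Let $\zeta$ be a local coordinate on $R$ at $z$. We check that along the branch $(s(\zeta),t(\zeta))$ this construction reproduces the meromorphic functions $\alpha$ and $\beta$ on $R$. Those functions solve (\ref{ift}) with $\sigma v=(L_1+L_2)/2$ and $b=M_1$. By Lemma 2, $b\to1$ and $\sigma v=o(s)$. So $\sigma v^2\to0$, and the first equation in (\ref{ift}) forces $v\to-1/2$. They are therefore the solutions chosen above, and $\theta(s(\zeta),t(\zeta))=\theta(\zeta)$.

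The same construction applies to $\D'$, with the same $U$ and $V$ and, by Step 1, the same branch. In $\Phi=\Lambda-\Lambda'$ the singular terms of (\ref{dual}) cancel. So $\Phi$ extends holomorphically to the origin, and we normalize it by $\Phi(0,0)=0$. Since $d\Phi=\{\theta(s,t)-\theta'(s,t)\}^Td\lambda$, the gradient of $\Phi$ vanishes along the branch. Hence so does $\Phi$.

Integrate the derivatives of $U$ and $V$ along the segments joining the primed and unprimed arguments. By (\ref{partials}),
\begin{align}
\Phi={}&\{\theta_1^0-(\theta_1^0)'\}s+(W-W')(st)+u_0\,(\rho^2-\rho'^2)s^2\notag\\
&+\sum_{k=1}^{k_1}u_k\,s^{2k}t^k\,(g_k-g_k')(st)
+\sum_{k=1}^{k_2}\tilde u_k\,t^k\,(\tilde g_k-\tilde g_k')(st), \label{decomp}
\end{align}
where $u_0$, $u_k$ and $\tilde u_k$ are units. Indeed, their values at the origin are
\[
-\frac14,\qquad-\Big(-\frac12\Big)^k\int_0^1\{\tau\rho^2+(1-\tau)\rho'^2\}^k\,d\tau,\qquad-1,
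\]
respectively, and $\rho,\rho'$ are real and non-zero.
\smallskip

\emph{Step 4: the sample sizes agree.}
Along the branch, $\Phi=\partial_s\Phi=0$. Taylor's formula in $s$ gives $\Phi(0,t(\zeta))=O(s(\zeta)^2)$, so $\Phi(0,t)=O(t^{N-3})$ by (\ref{orders}). On the other hand, (\ref{decomp}) gives
\[
\Phi(0,t)=\sum_{k=1}^{k_2}\tilde u_k(0,t)\,t^k\{\tilde g_k(0)-\tilde g_k'(0)\},
\]
and $k_2\leq N-4$ because $m,m'\geq3$. Hence $\tilde g_k(0)=\tilde g_k'(0)$ for all $k$. This says that $\prod(1-a/\tilde y_j)=\prod(1-a/\tilde y_j')$. Comparing degrees, $n=n'$, and so $m=m'$.
\smallskip

\emph{Step 5: the observations agree.}
Each summand in (\ref{decomp}) that is not identically zero is a unit times a monomial. In the order displayed, the balances are $1$, $0$, $2$, then $1,\dots,m-2$, and then $-1,\dots,-(n-1)$. The monomials are distinct: the only repeated balances are $1$ and $2$, and there one of the two monomials is divisible by $t$ and the other is not. Since $m\geq3$, all balances lie between $-(n-1)$ and $m-1$. They differ by at most $N-2$. By Lemma 3, every summand vanishes identically.

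It follows that $\theta^0=(\theta^0)'$, $\rho^2=\rho'^2$, $g_k=g_k'$ and $\tilde g_k=\tilde g_k'$. For all small $w$, the numbers $y_i+wx_i$ are thus a permutation of the numbers $y_i'+wx_i'$. One permutation serves for infinitely many $w$, so it matches the points $(x_i,y_i)$ with the points $(x_i',y_i')$. The same applies to the $(\tilde x_j,\tilde y_j)$. After reordering, $A_i'-A_i$ is a constant vector and $B_j'-B_j$ is its negative. Therefore $\D\sim\D'$. Then $l=l'$, and evaluation on the contour gives $c=c'$.
\smallskip

\emph{Step 6: $d>2$.}
For a linear map $T:\R^d\to\R^2$, (\ref{region}) gives $T\C(\D,c)=\C(T\D,c)$. For $T$ in a non-empty open set, both $T\D$ and $T\D'$ satisfy (C1) and (C2). The planar case gives $c=c'$ and $T\D\sim T\D'$ for these $T$.

There are finitely many ways to reorder and exchange the samples of $\D'$ so that the sizes match those of $\D$. For each of them, equality of the projected data up to translation means that
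\[
T(A_i+B_j-A_i'-B_j')=0\quad\text{for all }i,j.
\]
This defines a linear subspace of maps $T$. Finitely many proper subspaces cannot cover an open set, so one of these subspaces contains every $T$. For that matching, $A_i+B_j=A_i'+B_j'$ for all $i,j$, which gives $\D\sim\D'$. \hfill$\Box$
\medskip

\noindent\textbf{Proof of Theorem 2.}
Replacing $\D$ by $\D^\gamma$ changes $\theta(p,q)$ to $\hat\theta+\gamma\{\theta(p,q)-\hat\theta\}$. By (\ref{region}), $\C^*(\D,c,\gamma)=\C(\D^\gamma,c)$. Dilation preserves (C1) and (C2), so (i) follows from Theorem 1. From (i) we have $\D'\sim\D^{\gamma/\gamma'}$. The invariance of $\Gamma$ then gives $\gamma=\gamma'$, proving (ii). For (iii), the map $\theta\mapsto T\theta+v$ carries the region of $(X;Y)$ onto the region of $(TX;TY+v)$ with the same $c$ and $\gamma$. The new data set again satisfies (C1) and (C2), and we apply (i). \hfill$\Box$
\medskip

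\noindent\textbf{Proof of Theorem 3.}
We use three facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). A semialgebraic image of such a set is semialgebraic and has no larger dimension. The dimension of the set is at most that of the image plus the largest dimension of a fibre. A semialgebraic subset of $\R^k$ with empty interior has dimension less than $k$ and Lebesgue measure zero.

The set $\Omega$, the relation $\sim$ and, by (\ref{region}), the function $H$ are semialgebraic. If $\D\not\sim\D'$, their regions differ by Theorem 2(ii), applied with a constant rule. By Lemma 1(ii), the set $\{u:H(\D,u)=H(\D',u)\}$ then has empty interior, and so has dimension at most $d-1$.

Fix $\D$. The set of $(\D',u_1,\dots,u_K)$ with $\D'\not\sim\D$ and with all $K$ limits equal has dimension at most $r+K(d-1)$. For $K=r+1$ this is less than $Kd$, so its projection to the space of directions has measure zero. This proves (i). If $\D$ also varies, the bound becomes $2r+K(d-1)$, which proves (ii).

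For (iii), fix the directions and consider the map from $\Omega$ to the $K$ limits. The union of its finite fibres has dimension at most $K<r$, and hence has measure zero. Each equivalence class in $\Omega$ is finite, so every other fibre contains infinitely many inequivalent data sets. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bochnak, J., Coste, M., Roy, M.-F., 1998. \emph{Real Algebraic Geometry}. Springer, Berlin.
\item Forster, O., 1981. \emph{Lectures on Riemann Surfaces}. Springer, New York.
\item Hall, P., 1990. Pseudo-likelihood theory for empirical likelihood. \emph{Ann. Statist.} 18, 121--140.
\item Hall, P., La Scala, B., 1990. Methodology and algorithms of empirical likelihood. \emph{Internat. Statist. Rev.} 58, 109--127.
\item Jing, B.-Y., 1995. Two-sample empirical likelihood method. \emph{Statist. Probab. Lett.} 24, 315--319.
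\item Kong, L., Zuo, Y., 2010. Smooth depth contours characterize the underlying distribution. \emph{J. Multivariate Anal.} 101, 2222--2226.
\item Koshevoy, G., Mosler, K., 1997. Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\item Liu, Y., Zou, C., Zhang, R., 2008. Empirical likelihood for the two-sample mean problem. \emph{Statist. Probab. Lett.} 78, 548--556.
\item Owen, A.B., 1990. Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Owen, A.B., 2001. \emph{Empirical Likelihood}. Chapman \& Hall/CRC, Boca Raton.
\item Sontag, E.D., 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item Struyf, A., Rousseeuw, P.J., 1999. Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Multivariate Anal.} 69, 135--153.
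\item Tsao, M., Wu, F., 2013. Empirical likelihood on the full parameter space. \emph{Ann. Statist.} 41, 2176--2196.
\item Wu, F., Tsao, M., 2013. Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
\end{list}

\end{document}
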